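\documentclass{amsart}
\usepackage[authoryear]{natbib}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\oq}{\overline{q}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oP}{\overline{P}}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\oth}{\overline{\theta}}

\begin{document}

\title[sequentially ordered infinite hidden Markov models]
{On the equivalence or singularity of standard and sequentially ordered
infinite hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the sequentially ordered hidden Markov model of \citet{Chopin2007,Chopin2008},
states are numbered as they appear. This note asks whether that formulation
can stand in for the infinite hidden Markov model, whose transition matrix
has independent Dirichlet process rows with common base weights
$\beta_1\geq\beta_2\geq\cdots>0$. If $\sum_j j^2\beta_j<\infty$, a suitable prior
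makes the two joint laws of the re-labelled parameters, hidden path and data
mutually absolutely continuous. The reason is that, with finitely many exceptions,
states then appear in decreasing order of stationary probability. If the series
diverges, the two laws of the hidden path are mutually singular, whatever
prior is given to the ordered model. With Pitman--Yor base weights, the first
case occurs if and only if the discount is smaller than $1/3$.
\end{abstract}

\maketitle

An infinite hidden Markov model is made of an unobserved Markov chain $(s_t)$
on $\{1,2,\ldots\}$, with transition matrix $Q=(q_{kl})$, and of conditionally
independent observations
\begin{equation}
y_t|\{s_t=k\}\sim f(y_t|\xi_k),\qquad t=0,1,\ldots\label{eq:obs}
\end{equation}
We write $\theta=(Q,\xi_1,\xi_2,\ldots)$. A priori, the rows of $Q$ are independent
Dirichlet processes \citep{Ferguson},
\begin{equation}
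(q_{k1},q_{k2},\ldots)\sim\mathrm{DP}(\alpha\beta),\qquad k=1,2,\ldots,\label{eq:prior}
\end{equation}
where $\alpha>0$ and $\beta$ is a probability vector, which is usually random.
When $\beta$ is the vector of weights of another Dirichlet process, one obtains the
hierarchical Dirichlet process model of \citet{Beal} and \citet{Teh}. See
\citet{VanGael} for a Pitman--Yor version.

The sequentially ordered model of \citet{Chopin2007} is defined for $K$ states,
and its definition makes sense for $K=\infty$. It has parameters
$\oth=(\oQ,\overline{\xi}_1,\overline{\xi}_2,\ldots)$, an observation equation of the
form (\ref{eq:obs}), and a hidden process $(z_t)$ such that $z_0=1$ and, with
$m_t=\max(z_0,\ldots,z_t)$,
\begin{equation}
p(z_{t+1}=l|z_t=k,m_t=m)=\left\{\begin{array}{ll}
\oq_{kl} & \mbox{if }l\leq m,\\
\sum_{i>m}\oq_{ki} & \mbox{if }l=m+1.
\end{array}\right.\label{eq:seq}
\end{equation}
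One of its purposes is to infer the number of states through $m_t$; see \citet{Box}
for an application. The infinite model has the same purpose, so it is natural to
ask whether it can be written in the form (\ref{eq:seq}).

For mixture models, in which all the rows of $Q$ coincide, this can be done exactly,
with any number of components. This follows from the representation of exchangeable
partitions in \citet{Pitman1995}, on which the sampler of \citet{DeBlasi} is built.
For Markov chains with finitely many states, \citet{Chopin2008} states that the two
formulations are exactly equivalent in Bayesian terms. That argument treats the next
move as independent of the order in which the unseen states will appear, and this can
fail once two states have been seen and two have not. Consider the paths
$(1,2,1,3,2,3)$ and $(1,2,3,2,1,3)$. They consist of the same transitions, so they
are equally likely in the re-labelled standard model. Under (\ref{eq:seq}), with
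positive entries, they are equally likely only if
\[
\frac{\oq_{13}}{\sum_{l\geq3}\oq_{1l}}=\frac{\oq_{23}}{\sum_{l\geq3}\oq_{2l}},
\]
an event of probability zero under (\ref{eq:prior}).

Thus each new state may bring a discrepancy between the two formulations. With finitely
many states and positive entries, these discrepancies amount to a bounded
re-weighting. With infinitely many, the question is whether any re-weighting, combined
with any choice of prior, can correct them. We show that this is possible if and only
if the ranked base weights have a finite second moment. We know of no earlier result
on this question.

The mechanism differs from the one at work in mixture models. The two formulations
stay close because, given $Q$, the order of appearance eventually stops being random.
\citet{NewmanStein} found a related phenomenon for random walks, whose order of first
visits becomes deterministic in the limit of a strongly inhomogeneous environment.
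Here no such limit is taken, and the phenomenon has a sharp threshold.

Section 1 states the result and describes the re-labelled model. Section 2 proves
absolute continuity below the threshold, and Section 3 proves singularity above it.
Section 4 draws some consequences for inference and gives two extensions.

\section{Re-labelling and main result}

We work under the following two conditions.

\textbf{Condition 1.} The rows of $Q$ are independent and distributed as in
(\ref{eq:prior}), where $\alpha>0$ and $\beta_1\geq\beta_2\geq\cdots>0$ are fixed, and
$\sum_j\beta_j=1$.

\textbf{Condition 2.} The initial state $s_0$ has distribution $\beta$, and $s_0$,
$Q$ and the sequence $(\xi_k)$ are independent.

Each time the chain reaches a new state, it moves next to state $1$ with conditional
probability $\beta_1$, given its past. So, whether its range is finite or infinite,
it visits some state infinitely often. As the entries of $Q$ are positive, $Q$ is
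almost surely irreducible and recurrent. It has an invariant measure $\vartheta$,
unique up to a constant.

Let $\sigma(m)$ be the $m$-th distinct state to appear, and let $T_m$ be the time at which
it appears. Then $\sigma$ is a permutation of the positive integers, and we set
\[
z_t=\sigma^{-1}(s_t),\qquad\oq_{kl}=q_{\sigma(k)\sigma(l)},\qquad
\overline{\xi}_k=\xi_{\sigma(k)}.
\]
Let $P$ be the resulting law of $(\oth,z,y)$, where $z$ and $y$ are the infinite paths.
Let $\oP_{\opi}$ be the law of $(\oth,z,y)$ in the sequentially ordered model
(\ref{eq:seq}), when $\oth$ has prior $\opi$.

\begin{theorem}
Assume Conditions 1 and 2.

(i) Suppose $\sum_j j^2\beta_j<\infty$, and let $\opi$ be the law of $\oth$ under $P$. Then
$P$ and $\oP_{\opi}$ are mutually absolutely continuous. Moreover, almost surely,
\[
\sum_m\vartheta_{\sigma(m+1)}/\vartheta_{\sigma(m)}<\infty.
\]
In particular, $\vartheta$ can be normalised and, for all large $m$, the $m$-th state
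to appear is the state with the $m$-th largest stationary probability.

(ii) Suppose $\sum_j j^2\beta_j=\infty$. Then there is a measurable set $B$ of hidden paths,
not depending on $(\alpha,\beta)$, such that $P(z\in B)=1$ and $\oP_{\opi}(z\in B)=0$ for every
prior $\opi$. Moreover, almost surely,
$\vartheta_{\sigma(m+1)}\geq\vartheta_{\sigma(m)}$ for infinitely many $m$.
\end{theorem}

\begin{corollary}
Let $\beta$ be the ranked weights of a Pitman--Yor process with discount $d\in[0,1)$ and
strength $\gamma>-d$, and assume Conditions 1 and 2 conditionally on $\beta$. The
conclusions of (i) hold if $d<1/3$, and those of (ii) hold if $d\geq1/3$.
\end{corollary}

The hierarchical Dirichlet process is the case $d=0$.

We first compare the two formulations for a fixed stochastic matrix $\oQ$ with positive
entries. Write $[m]=\{1,\ldots,m\}$ and $G_m=\{I-(\oq_{kl})_{k,l\leq m}\}^{-1}$. For
$i,k\leq m$, define
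\begin{align*}
R_m(k)&=\sum_{l>m}\oq_{kl}, & V_m(k)&=\oq_{k,m+1}/R_m(k),\\
\lambda_m(i,k)&=G_m(i,k)R_m(k), & h_m(i)&=\sum_{k\leq m}\lambda_m(i,k)V_m(k).
\end{align*}
An ordinary Markov chain with matrix $\oQ$, started at $i$, makes its first jump out of
$[m]$ \emph{from} $k$ with probability $\lambda_m(i,k)$. That jump lands \emph{at}
$m+1$ with probability $h_m(i)$.

We call $(z_t)_{T_m\leq t<T_{m+1}}$ the $m$-th \emph{stage}. It is a finite sequence
$w=(w_0,\ldots,w_n)$ in $[m]$ with $w_0=m$. Let $e_m$ be its last term, and let $n_m(k)$ be
the number of visits of $z$ to $k$ strictly before time $T_m$. Let $S_{\oQ}$ be the law
of $z$ under (\ref{eq:seq}). Under $S_{\oQ}$ the stages are independent, and the $m$-th
one equals $w$ with probability $\oq_{w_0w_1}\cdots\oq_{w_{n-1}w_n}R_m(w_n)$. The
corresponding fact for the standard model is an elementary conditioning of Doob's type.

\begin{lemma}\label{lem:stages}
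In the standard model, given $(\theta,\sigma)$, the stages are independent, and the $m$-th
one equals $w$ with probability
\begin{equation}
\oq_{w_0w_1}\cdots\oq_{w_{n-1}w_n}\,\oq_{w_n,m+1}\big/h_m(m).\label{eq:stage}
\end{equation}
\end{lemma}

\begin{proof}
Given $\theta$, the joint probability of given values of $\sigma(1),\ldots,\sigma(M+1)$ and
of the first $M$ stages is the probability of the initial state times the product of
the numerators in (\ref{eq:stage}) over $m\leq M$. The $m$-th numerator sums over $w$ to $h_m(m)$.
So the first $M$ stages have the stated law given $\theta$ and
$\sigma(1),\ldots,\sigma(M'+1)$, for every $M'\geq M$. Let $M'\to\infty$.
\end{proof}

This conditional law of $z$ depends only on $\oQ$, and we denote it by $C_{\oQ}$. On the
first $M$ stages, its density with respect to $S_{\oQ}$ is
\[
L_M(\oQ,z)=\prod_{m\leq M}\frac{V_m(e_m)}{h_m(m)}.
\]
The Hellinger affinity of the two laws of the $m$-th stage is
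\[
H_m=\sum_{k\leq m}\lambda_m(m,k)\{V_m(k)/h_m(m)\}^{1/2}.
\]
By the theorem of \citet{Kakutani} on product measures with equivalent factors, $C_{\oQ}$ and $S_{\oQ}$ are
mutually absolutely continuous if $\prod_mH_m>0$, and mutually singular otherwise. We
write $C_{\oQ}\sim S_{\oQ}$ and $C_{\oQ}\perp S_{\oQ}$ in these two cases. Since
$V_m\leq1$, we have $H_m\geq h_m(m)^{1/2}$, so
\begin{equation}
\prod_mh_m(m)>0\quad\Longrightarrow\quad C_{\oQ}\sim S_{\oQ}.\label{eq:kak}
\end{equation}
The product in (\ref{eq:kak}) is the probability that the ordinary chain started at $1$
discovers the states in the order $1,2,3,\ldots$

We now describe the law of $\oQ$. Unless stated otherwise, $p$, $E$ and `almost surely'
refer to the standard model. Put
\[
a_m=\alpha\beta_{\sigma(m)},\qquad b_m=\sum_{j>m}a_j.
\]
Let $\mathcal F_m$ be the $\sigma$-field generated by $s_0,\ldots,s_{T_m}$. Let
$\mathcal G_m^\circ$ be generated by $\mathcal F_m$ and $(\oq_{kl})_{k,l\leq m}$, and let
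$\mathcal G_m$ be generated by $\mathcal G_m^\circ$ and the whole permutation $\sigma$. Note
that $b_m$ is $\mathcal F_m$-measurable, that $R_m$ and $\lambda_m$ are
$\mathcal G_m^\circ$-measurable, and that $V_m$ and $e_m$ are $\mathcal G_{m+1}^\circ$-measurable.

\begin{lemma}\label{lem:prior}
The permutation $\sigma$ is size-biased: given $\mathcal F_m$, $\sigma(m+1)$ equals an unseen
state $l$ with probability $\alpha\beta_l/b_m$. Given $\mathcal G_m$, $e_m$ has law
$\lambda_m(m,\cdot)$. Given $\mathcal G_m$ and $e_m$, the $m$ variables
\[
V_m(k)\sim\mathrm{Beta}(a_{m+1}+1_{\{k=e_m\}},\,b_{m+1}),\qquad k\leq m,
\]
and the vector
\[
(\oq_{m+1,1},\ldots,\oq_{m+1,m+1},R_{m+1}(m+1))\sim
\mathrm{Dirichlet}(a_1,\ldots,a_{m+1},b_{m+1})
\]
are mutually independent.
\end{lemma}

\begin{proof}
Given $\mathcal F_m$, the rows of $Q$ are independent Dirichlet processes, whose parameters
are $\alpha\beta$ plus the transition counts. These counts vanish in the rows and columns
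of unseen states. For $k\leq m$, let $D_k$ be the normalised restriction of row
$\sigma(k)$ to the unseen states. A normalised sub-vector of a Dirichlet vector is
independent of the other coordinates. Hence, given $\mathcal G_m^\circ$, the $D_k$ are
independent Dirichlet processes with parameters $(\alpha\beta_l)_{l\text{ unseen}}$. The rows of
unseen states are independent of them, and still have their prior law.

The law of the $m$-th stage given $Q$ and $\mathcal F_m$ is $\mathcal G_m^\circ$-measurable, and
gives $e_m$ the law $\lambda_m(m,\cdot)$. So conditioning further on that stage does not
alter the previous description. The state $\sigma(m+1)$ is then one draw from $D_{e_m}$. It
equals $l$ with probability $\alpha\beta_l/b_m$, given $\mathcal G_m^\circ$ and the stage.
Conjugacy gives all the stated laws, with $\mathcal G_m^\circ$ and $\sigma(m+1)$ in place of
$\mathcal G_m$.

Finally, the same formula for the next state, applied at all later stages, shows that
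$\sigma$ is independent of $\mathcal G_{m+1}^\circ$ given $\sigma(1),\ldots,\sigma(m+1)$. So the
rest of $\sigma$ may be added to the conditioning.
\end{proof}

For $m\geq2$, let $\eta_m=\sum_{l>m/2}\oq_{ml}$. Lemma \ref{lem:prior} gives
\begin{equation}
E[\eta_m|\sigma]=b_{\lfloor m/2\rfloor}/\alpha,\qquad
E[1-V_m(e_m)|\sigma]=\frac{b_{m+1}}{1+b_m}\leq b_m.\label{eq:means}
\end{equation}
The second moment of $\beta$ enters through the next lemma.

\begin{lemma}\label{lem:series}
If $\sum_jj^2\beta_j<\infty$, then $E\sum_mmb_m<\infty$. Otherwise $\sum_mmb_m=\infty$ for
every value of $\sigma$.
\end{lemma}

\begin{proof}
The second claim follows from $b_m\geq\alpha\sum_{j>m}\beta_j$. For the first one,
\[
\sum_mmb_m=\sum_j\binom j2a_j\leq\alpha+3\alpha\sum_j\binom{j-1}2\beta_{\sigma(j)}.
\]
The last series is the sum, over all triples of states $i<j<k$, of the weight of whichever
of the three appears last. In a size-biased permutation, $k$ precedes $i$ with probability
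$\beta_k/(\beta_i+\beta_k)$; see e.g.\ \citet{Gnedin}. Hence
$\beta_i\,p(i\mbox{ is last})\leq\beta_k$, and the same bound holds for $j$ and for $k$. The
series therefore has expectation at most $3\sum_k\binom{k-1}2\beta_k$.
\end{proof}

\section{Equivalence}

We first show that a second run of the chain, started from the state that has just
led to a new state, is likely to discover the same new state.

\begin{lemma}\label{lem:second}
For every $m$, $E[1-h_m(e_m)]\leq m\,E[b_m]$.
\end{lemma}

\begin{proof}
Since $h_m(e_m)\geq\lambda_m(e_m,e_m)V_m(e_m)$, it is enough by (\ref{eq:means}) to prove
\begin{equation}
E[1-\lambda_m(e_m,e_m)]\leq(m-1)E[b_m].\label{eq:ghost}
\end{equation}
Let $v(k)=n_{m+1}(k)-n_m(k)$ be the number of visits to $k$ during the $m$-th stage. The
Markov property, applied at each of these visits, gives
\[
E[v(k)1_{\{e_m=l\}}|Q,\mathcal F_m]=G_m(m,k)\lambda_m(k,l).
\]
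Therefore, with $k$ and $l$ ranging over $[m]$,
\begin{align*}
E[1-\lambda_m(e_m,e_m)|Q,\mathcal F_m]
&=\sum_{k\neq l}\lambda_m(m,k)\lambda_m(k,l)\\
&=\sum_{k\neq l}R_m(k)\,G_m(m,k)\lambda_m(k,l)\\
&=E\Big[\sum_{k\neq e_m}R_m(k)v(k)\,\Big|\,Q,\mathcal F_m\Big].
\end{align*}
Take expectations, and condition the last sum on $\mathcal F_{m+1}$. If $k\neq e_m$, all
$n_{m+1}(k)$ transitions observed from $k$ have ended in $[m]$, so
\[
E[R_m(k)|\mathcal F_{m+1}]=\frac{b_m}{\alpha+n_{m+1}(k)}.
\]
As $v(k)\leq n_{m+1}(k)$, each of the $m-1$ terms contributes at most $b_m$. This proves
(\ref{eq:ghost}).
\end{proof}

The next lemma concerns a fixed matrix. Part (c) will be used in Section 3.

\begin{lemma}\label{lem:fixed}
Let $\oQ$ be a recurrent stochastic matrix with positive entries and invariant measure
$\mu$. Suppose that
\begin{equation}
\sum_m\eta_m<\infty,\qquad\sum_m\min_{k\leq m}\{1-h_m(k)\}<\infty.\label{eq:hyp}
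\end{equation}
Then:

(a) $\prod_mh_m(m)>0$;

(b) $\sum_m\mu_{m+1}/\mu_m<\infty$;

(c) with $C_{\oQ}$-probability one, the event
\[
J_m=\{n_{m+1}(k)>2n_m(k)\mbox{ for every }k\leq m/2\}
\]
occurs for all large $m$.
\end{lemma}

\begin{proof}
In this proof, probabilities refer to the ordinary Markov chain with matrix $\oQ$. Let
$\delta=\prod_{m\geq2}(1-\eta_m)$, which is positive. From any state, the chain descends to
$1$ along a strictly decreasing path with probability at least $\delta$.

For $k\leq m$, let $\varepsilon_m(k)$ be the probability that the chain started at $k$ leaves
$[m]$ before hitting $1$, with $\varepsilon_m(1)=0$. Then
\[
\varepsilon_m(k)\leq1-\delta,\qquad1-h_m(k)\geq\delta\{1-h_m(1)\}.
\]
By (\ref{eq:hyp}), $\sum_m\{1-h_m(1)\}<\infty$. In particular, $c=\inf_mh_m(1)$ is positive.

Start the chain at $1$, and cut it into independent excursions, each beginning with a visit to
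$1$ and stopping just before the next. Let $\rho_m$ be the probability that an excursion
visits $\{m,m+1,\ldots\}$, and $g_m$ the probability that it visits $m$. For $m\geq2$, given
that an excursion leaves $[m-1]$, it first lands at $m$ with probability $h_{m-1}(1)$. Hence
\begin{equation}
c\rho_m\leq g_m\leq\rho_m,\qquad
r_m:=\frac{\rho_{m+1}}{\rho_m}=1-h_{m-1}(1)\{1-\varepsilon_m(m)\}\leq1-c\delta.\label{eq:rm}
\end{equation}
Also $g_1=\rho_1=1$ and $r_1=1-\oq_{11}$. Thus $r=\sup_mr_m<1$.

The strong Markov property gives $g_k\varepsilon_m(k)\leq\rho_{m+1}$, so
$\varepsilon_m(k)\leq r^{m/2}/c$ for $k\leq m/2$. Conditioning on the first step from $m$ yields
\[
\varepsilon_m(m)\leq\eta_m+r^{m/2}/c.
\]
Therefore $\sum_m\varepsilon_m(m)<\infty$ and, by (\ref{eq:rm}), $\sum_mr_m<\infty$. Part (a)
follows, because $h_m(m)\geq\{1-\varepsilon_m(m)\}h_m(1)$.

Normalise $\mu$ so that $\mu_k$ is the mean number of visits to $k$ in one excursion. Given
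that this number is not zero, it is geometric with parameter at least $\delta$. So
$c\rho_k\leq\mu_k\leq\rho_k/\delta$, whence $\mu_{m+1}/\mu_m\leq r_m/(c\delta)$. This is (b).

The same geometric law shows that the number of visits to $k$ in one excursion has second moment at most
$2\mu_k^2/g_k$. Let $U_k(n)$ be the number of visits to $k$ in the first $n$ excursions.
Doob's inequality for the reverse martingale $U_k(n)/n$ gives
\[
p\Big(\sup_{n\geq\nu}\Big|\frac{U_k(n)}{n\mu_k}-1\Big|>\frac12\Big)\leq\frac8{\nu g_k}.
\]
Take $\nu=\nu_m=\lceil r^{m/4}/\rho_m\rceil$. For $k\leq m/2$ we have
$\nu_mg_k\geq cr^{-m/4}$, so the sum of these probabilities over $k\leq m/2$ is at most
$4mr^{m/4}/c$.

Let $N_m$ be the index of the first excursion that visits $\{m,m+1,\ldots\}$. It is
geometric with mean $1/\rho_m$, so
\[
p(N_m\leq\nu_m)\leq\nu_m\rho_m\leq r^{m/4}+r^{m-1}.
\]
By Wald's identity, the mean number of excursions that leave $[m]$, among the first $7N_m$, is
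$7r_m$. So $p(N_{m+1}\leq7N_m)\leq7r_m$.

These three bounds are summable in $m$. By the Borel--Cantelli lemma, with probability one, for all
large $m$ and all $k\leq m/2$,
\[
U_k(N_m)\leq\tfrac32N_m\mu_k,\qquad U_k(N_{m+1}-1)\geq\tfrac72N_m\mu_k.
\]
If the states appear in the order $1,2,3,\ldots$, then $n_m(k)\leq U_k(N_m)$ and
$n_{m+1}(k)\geq U_k(N_{m+1}-1)$, so these inequalities imply $J_m$. By (a), this order has
positive probability, and $C_{\oQ}$ is the law of the chain conditional on it. This proves (c).
\end{proof}

\begin{proof}[Proof of part (i) of the Theorem]
By Lemmas \ref{lem:series} and \ref{lem:second}, together with (\ref{eq:means}), both series
in (\ref{eq:hyp}) have finite expectation. So Lemma \ref{lem:fixed} applies to almost every $\oQ$.
Part (b) is the claim about $\vartheta$. Part (a) and (\ref{eq:kak}) give
$C_{\oQ}\sim S_{\oQ}$.

The laws $P$ and $\oP_{\opi}$ have the same marginal for $\oth$, and the same conditional law for
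$y$ given $(\oth,z)$. Their conditional laws for $z$ given $\oth$ are $C_{\oQ}$ and $S_{\oQ}$.
They are therefore mutually absolutely continuous, with
\begin{equation}
\frac{dP}{d\oP_{\opi}}=\prod_{m\geq1}\frac{V_m(e_m)}{h_m(m)}.\label{eq:density}
\end{equation}
\end{proof}

\section{Singularity}

We assume here that $\sum_jj^2\beta_j=\infty$, so that $\sum_mmb_m=\infty$. We use
the conditional Borel--Cantelli lemma in the following form \citep{Freedman}. If
$(\mathcal H_m)$ is a filtration and $X_m\in[0,1]$ is $\mathcal H_{m+1}$-measurable, then, almost
surely, $\sum_mX_m$ and $\sum_mE[X_m|\mathcal H_m]$ are both finite or both infinite. We treat
separately the two possible behaviours of $\sum_mb_m$.

\begin{lemma}\label{lem:light}
Almost surely on the event $\{\sum_mb_m<\infty\}$, we have $C_{\oQ}\perp S_{\oQ}$.
\end{lemma}

\begin{proof}
We first show that $J_m$ fails infinitely often. Let $m\geq2$. The event $J_m$ requires that,
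for each $k\leq m/2$, the first $n_m(k)$ transitions from $k$ after time $T_m$ all end in
$[m]$. Given $Q$ and $\mathcal F_m$, the successive transitions from the various states are
independent draws from the corresponding rows. So this requirement has probability
$\prod_{k\leq m/2}\{1-R_m(k)\}^{n_m(k)}$.

Given $\mathcal F_m$, the $R_m(k)$ are independent, with laws
$\mathrm{Beta}(b_m,\alpha-b_m+n_m(k))$. For $k\leq m/2$ we have $n=n_m(k)\geq1$, and
\[
E[\{1-R_m(k)\}^n|\mathcal F_m]=\prod_{i=n}^{2n-1}\Big(1-\frac{b_m}{\alpha+i}\Big)
\leq\exp\Big(-\frac{b_m}{\alpha+2}\Big).
\]
Consequently,
\[
p(J_m^c|\mathcal F_m)\geq1-\exp\Big(-\frac{\lfloor m/2\rfloor b_m}{\alpha+2}\Big).
\]
These bounds have an infinite sum, and $J_m\in\mathcal F_{m+1}$. So $J_m$ fails infinitely
often, almost surely. By Lemma \ref{lem:stages} and Lemma \ref{lem:fixed}(c), almost every
$\oQ$ violates (\ref{eq:hyp}).

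Now work on the event $\{\sum_mb_m<\infty\}$, which depends only on $\sigma$. By
(\ref{eq:means}), $\sum_m\eta_m<\infty$ almost surely there. So it is the second series in
(\ref{eq:hyp}) that diverges, and in particular $\sum_m\{1-h_m(m)\}=\infty$.

Under $S_{\oQ}$, the variables $1-V_m(e_m)$ are independent, lie in $[0,1]$, and have means
$1-h_m(m)$. Their sum is therefore infinite with $S_{\oQ}$-probability one. On the other
hand, (\ref{eq:means}) and Lemma \ref{lem:stages} show that, almost surely on our event, the same sum is finite with
$C_{\oQ}$-probability one.
\end{proof}

\begin{lemma}\label{lem:heavy}
Almost surely on the event $\{\sum_mb_m=\infty\}$, we have $C_{\oQ}\perp S_{\oQ}$.
\end{lemma}

\begin{proof}
Let $A_m=\{1/3\leq\lambda_m(m,m)\leq1/2\}$, which belongs to $\mathcal G_m$. We claim that
\begin{equation}
p(A_{m+1}|\mathcal G_m)\geq c_0\,b_{m+1},\label{eq:tie}
\end{equation}
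where $c_0>0$ depends only on $\alpha$ and $a_1$.

Decomposing according to the successive visits to $m+1$ gives
\[
\lambda_{m+1}(m+1,m+1)=
\frac{R_{m+1}(m+1)}{R_{m+1}(m+1)+\sum_{k\leq m}\oq_{m+1,k}\{1-h_m(k)\}}.
\]
Condition on $\mathcal G_m$ and $e_m$, and write $b=b_{m+1}$. By Lemma \ref{lem:prior}, this
ratio has the law of $W/(W+Y)$, where
\[
Y=\sum_{k\leq m}W_k\{1-h_m(k)\},
\]
and $W,W_1,\ldots,W_m$ are standard gamma variables with shapes $b,a_1,\ldots,a_m$, independent
of each other and of $V_m$.

Clearly $EY\leq\alpha$. Also $Y\geq W_1\sum_k\lambda_m(1,k)\{1-V_m(k)\}$, and $\lambda_m$ is
fixed by the conditioning. Let $\psi$ be the digamma function. The concavity of the logarithm
and the beta laws of Lemma \ref{lem:prior} give
\[
E\log Y\geq\psi(a_1)+\psi(b)-\psi(\alpha+1).
\]
Integrating the density of $W$, and then using Jensen's inequality, we get
\begin{align*}
p(Y/2\leq W\leq Y)&\geq\frac{\log2}{2^b\Gamma(b)}E[Y^be^{-Y}]\\
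&\geq\frac{b\log2}{2^b\Gamma(b+1)}
\exp\big[b\{\psi(a_1)+\psi(b)-\psi(\alpha+1)\}-\alpha\big].
\end{align*}
Since $b\psi(b)=b\psi(b+1)-1$ is bounded on $(0,\alpha]$, this proves (\ref{eq:tie}).

Let $\mathcal M=\{m:a_{m+1}\leq b_m/36\}$, a set that depends only on $\sigma$. We have
$\sum_{m\notin\mathcal M}b_m\leq36\alpha$. So, almost surely on $\{\sum_mb_m=\infty\}$,
(\ref{eq:tie}) implies that $A_m$ occurs for infinitely many $m\in\mathcal M$.

Condition on $\mathcal G_m$, and suppose that $m\in\mathcal M$ and that $A_m$ occurs. Then $e_m=m$
with probability at least $1/3$. Given $e_m=m$, the variable $V_m(m)$ is stochastically larger than a
$\mathrm{Beta}(1,\alpha)$ variable. It is independent of $\sum_{k<m}\lambda_m(m,k)V_m(k)$,
whose mean is at most $a_{m+1}/b_m\leq1/36$. By Markov's inequality, the event
\[
V_m(m)\geq\frac12,\qquad\sum_{k<m}\lambda_m(m,k)V_m(k)\leq\frac1{18}
\]
has probability at least $2^{-\alpha}/6$ given $\mathcal G_m$. This event belongs to
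$\mathcal G_{m+1}$. Hence, almost surely on $\{\sum_mb_m=\infty\}$, it occurs together with $A_m$ for
infinitely many $m$. For each such $m$,
\[
S_{\oQ}(e_m=m)\leq\frac12,\qquad
C_{\oQ}(e_m=m)=\frac{\lambda_m(m,m)V_m(m)}{h_m(m)}\geq\frac{1/6}{1/6+1/18}=\frac34.
\]
The two laws of the $m$-th stage are then at total variation distance at least $1/4$, so
$H_m^2\leq15/16$. Thus $\prod_mH_m=0$, and Kakutani's theorem applies.
\end{proof}

\begin{proof}[Proof of part (ii) of the Theorem]
Lemmas \ref{lem:light} and \ref{lem:heavy} give $C_{\oQ}\perp S_{\oQ}$ almost surely. Hence
the likelihood ratio $L_M(\oQ,z)$ tends to infinity, almost surely.

Let $B$ be the set of paths $z$, labelled in order of appearance, with the following three properties.
Every label is visited infinitely often. The empirical transition frequencies converge
entrywise to a stochastic matrix $\widehat Q(z)$ with positive entries. Finally,
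$L_M(\widehat Q(z),z)\to\infty$. In the standard model $\widehat Q(z)=\oQ$ by recurrence, so $P(z\in B)=1$.

Now consider (\ref{eq:seq}) with an arbitrary stochastic matrix $\oQ$. Once $m_t\geq l$, each
visit to $k$ is followed by $l$ with conditional probability $\oq_{kl}$. By the law of large
numbers, $\widehat Q(z)=\oQ$ for $S_{\oQ}$-almost every path that visits all labels infinitely
often. If $\oQ$ has a zero entry, this gives $S_{\oQ}(B)=0$. Otherwise $L_M(\oQ,z)$ is a non-negative
martingale under $S_{\oQ}$, so it has a finite limit, and again $S_{\oQ}(B)=0$. Integrating over
$\oQ$ gives $\oP_{\opi}(z\in B)=0$ for every $\opi$.

It remains to prove the claim about $\vartheta$. A permutation along which $\vartheta$ is
eventually strictly decreasing is determined by $Q$ and a finite initial segment. So, given $Q$,
there are countably many such permutations. Almost surely on the event that $\sigma$ is one of
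them, $\sigma$ is an atom of its conditional law given $Q$. The mass of this atom is
$\beta_{\sigma(1)}\prod_mh_m(m)$, so (\ref{eq:kak}) gives $C_{\oQ}\sim S_{\oQ}$. That event
must therefore have probability zero.
\end{proof}

\begin{proof}[Proof of the Corollary]
The laws $C_{\oQ}$ and $S_{\oQ}$, and the set $B$, do not involve $\beta$. So the proofs above
apply to a random $\beta$, provided $\sum_jj^2\beta_j$ is almost surely finite, or almost surely
infinite.

We use two standard facts \citep{PitmanYor}. First, if $d>0$, then $j^{1/d}\beta_j$ converges almost
surely to a limit in $(0,\infty)$. So the series converges if and only if $d<1/3$. Second, the
size-biased weights are obtained by stick-breaking with independent
$\mathrm{Beta}(1-d,\gamma+id)$ fractions, $i\geq1$, so that
\begin{equation}
E[b_m]=\alpha\prod_{i=1}^m\frac{\gamma+id}{\gamma+id+1-d}.\label{eq:py}
\end{equation}
For $d=0$ this decreases geometrically. Then $\sum_mmb_m<\infty$ almost surely, and
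Lemma \ref{lem:series} shows that $\sum_jj^2\beta_j<\infty$.
\end{proof}

\section{Discussion and extensions}

In case (i), the ordered formulation is a valid importance distribution for the standard one
over the whole infinite horizon, with weight (\ref{eq:density}). The prior $\opi$ is that
of the re-labelled parameter, and Lemma \ref{lem:prior} generates its transition matrix one row and one column at a
time. The two laws of $y$ are mutually absolutely continuous as well. So the Bayes factor
between the two formulations, based on $y_{0:T}$, converges almost surely to a limit in
$(0,\infty)$.

The proof also bounds their distance. Let $\Pi_m=\prod_{j\leq m}h_j(j)$, with $\Pi_0=1$. A chain
started at $k\leq m$ may leave $[k]$ at $k+1$, then $[k+1]$ at $k+2$, and so on up to $m$, and then
miss $m+1$. Hence $1-h_m(k)\geq\Pi_{m-1}-\Pi_m$. Moreover, the density
(\ref{eq:density}) is at most $1/\Pi_\infty$. By Lemma \ref{lem:second},
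\[
\sup_A|P(A)-\oP_{\opi}(A)|\leq E[1-\Pi_\infty]\leq\sum_mmE[b_m].
\]
For Pitman--Yor base weights with $d<1/3$, (\ref{eq:py}) and Gauss's hypergeometric sum show that the
last series equals
\[
\frac{\alpha(\gamma+d)(\gamma+1-d)}{(1-2d)(1-3d)}.
\]

In case (ii), no such weight exists. For any prior $\opi$, let $F_T$ be the Bayes factor in
favour of the ordered model based on $y_{0:T}$. Let $\Delta_T$ be the total variation distance
between the two posterior laws of $z_{0:T}$. Then $E[\min(1,F_T)(1-\Delta_T)]$ is at most
the integral of the minimum of the two densities of $(z_{0:T},y_{0:T})$, which tends to zero by the
Theorem. So, for long series drawn from the standard model, with high probability either the data
reject the ordered formulation, or the two posteriors of the hidden path are nearly singular.
The Theorem does not say which of the two happens. In particular, it does not assert that the laws
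of $y$ alone are singular.

Two extensions are immediate. First, the law of $s_0$ may be arbitrary, and may depend on
$\theta$. Indeed, Lemma \ref{lem:stages} does not use this law, and changing it gives a law of
$(\theta,s)$ that is absolutely continuous with respect to the one studied here.

Second, $\sigma$, $V_m$ and $\lambda_m$, and hence the affinities $H_m$, depend only on the jump chain and
its matrix $(q_{kl}/(1-q_{kk}))_{l\neq k}$. Their law is unchanged when row $k$ is drawn from
$\mathrm{DP}(\alpha\beta+\kappa\delta_k)$ with $\kappa\geq0$. So the absolute continuity and
singularity statements hold, with the same threshold, for the sticky model of \citet{Fox}.

Our arguments do rely on the independence properties of Dirichlet rows. They do not cover models
whose rows are themselves Pitman--Yor processes with a positive discount.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Freedman}
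Freedman, D. (1973).
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{Ann. Probab.}, 1:910--925.
\end{thebibliography}

\end{document}
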